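# Towards Understanding Performance Collapse in Decentralized Federated Learning: Symmetry and Effective Resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated learning (DFL) has been observed to lose test accuracy on rings and grids when clients, and hence data, are added. The explanation proposed with this observation is an upper bound on the generalization gap, which cannot show that collapse occurs. We prove that it does occur, on a three-parameter least-squares problem with i.i.d. clients whose population risk satisfies the Polyak–Łojasiewicz inequality. The cause is one continuous symmetry. With $m$ clients, $S$ samples per client and a constant step size, we prove that: 1) centralized FL (CFL) does not collapse; 2) with one full-gradient step per round, the test risk of DFL obeys an explicit formula, uniformly over all graphs with edge weights bounded below, and collapse begins when the effective resistance reaches order $S^2$, which means $m\asymp S^2$ on the ring and $\log m\asymp S^2$ on the grid; 3) with four or more one-pass stochastic local steps, the ring collapses as well.

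**Index Terms.** Federated learning, performance collapse, symmetry, effective resistance.

## I. Introduction

Federated learning trains one model on the data of many clients, either through a server (`FedAvg` [1]) or by gossip on a graph (`D-FedAvg` [2]). Sun, Shen and Tao [3] compared the two by fixing the local sample size and adding clients. Test accuracy rose on the full and exponential topologies, but eventually fell on the ring and the grid. They called this *performance collapse*. They attributed it to a stability bound that grows with $m$ once the inverse spectral gap exceeds order $\sqrt m$.

A growing upper bound does not show that anything gets worse. Moreover, Le Bars et al. [4] proved non-convex stability bounds for decentralized SGD in which the graph does not appear. One might therefore blame heterogeneous data or bad local minima. We remove both and ask:

> *Can adding clients destroy the output of `D-FedAvg` when the data are i.i.d. and every stationary point is optimal, and if so, on which graphs?*

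It can. When a model has a continuous symmetry, gossip aligns neighbors along the symmetry orbit only up to a small error, caused by their different samples. These errors accumulate across the graph. The clients hold good models, but distant clients hold differently rotated copies, and the final average cancels them.

**Table I.** Limiting excess test risk with one full-gradient step per round. The zero predictor has excess risk $1/2$. The $O(\cdot)$ bounds are uniform in $m$, and the last two rows hold as $S\to\infty$.

| Method or topology | Order of spectral gap | Excess risk of the output |
|---|---|---|
| `FedAvg`, $n$ active clients | – | $O(1/(nS))$ |
| full | $1$ | $O(1/S)$ |
| exp | $1/\log m$ | $O(1/S)$ |
| 3D torus | $m^{-2/3}$ | $O(1/S)$ |
| star | $1/m$ | $O(1/S)$ |
| grid | $1/m$ | $\frac12(1-m^{-c/S^2})^2+o(1)$ |
| ring | $1/m^2$ | $\to0$ if $m\ll S^2$; $\to\frac12$ if $m\gg S^2$ |

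Our contributions are as follows.

- We prove collapse of the test risk on a problem where CFL succeeds and the generalization gap is small on every graph.
- We give an asymptotically exact risk formula, with an error independent of $m$. It yields a necessary and sufficient condition on the topology.
- We prove collapse on rings for a general class of symmetric noisy local solvers, and show that sampling noise alone can cause it.

Sec. II reviews related work and Sec. III formulates the problem. Sec. IV states the results, Sec. V discusses the reported experiments, and Sec. VI concludes. The proofs are in Sec. VII and the appendix.

## II. Related Work

**Centralized federated learning.** Stability analyses of `FedAvg`, including [3], build on Hardt et al. [5] and control the difference between test and training loss. Work on federated low-rank adaptation identifies rotational misalignment as a source of aggregation error at the server [6], [7]. We determine how such misalignment accumulates over a graph.

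**Decentralized federated learning.** The $\sqrt m$ condition of [3] is restated in [8] as a conditional scaling argument. Optimization bounds use the spectral gap [9] or finer spectral averages [10], [11]. The average in [11] is of resistance type and enters an upper bound on the convergence rate. Zhu et al. [12] show that one final average can greatly improve poor local models. In our problem the local models are good and the average ruins them.

**Symmetry and networks.** Effective resistance governs linear estimation from noisy relative measurements [13] and noisy linear consensus [14]. Our limit equation resembles the XY model with random phase shifts, for which a power law in two dimensions was predicted in [15]. See [16] for rigorous results on disordered interfaces. Those models put the disorder in directly. Here it arises at second order in the sampling error, as a geometric phase in the sense of Berry [17].

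Theorem 3 adapts the Mermin–Wagner argument [18] to space-time, a viewpoint familiar from probabilistic cellular automata [19]. We also borrow the Lyapunov function of [20], the use of variance inequalities in homogenization [21], and Malliavin's integration by parts [22].

## III. Problem Formulation

*a) Notations.* Clients are $x,y\in[m]$, $\mathrm i$ is the imaginary unit, and a bar denotes conjugation. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for matrix norms, and $\|\cdot\|_{L^p}$ for norms of random variables. A superscript $+$ on a matrix denotes its pseudoinverse.

*b) Fundamental problem.* The model is a vector in the plane followed by a learnable rotation. For $w=(\theta,\zeta)\in\mathbb R\times\mathbb C$, put
$$\phi=\theta/4,\qquad u(w)=e^{-\mathrm i\phi}\zeta,\qquad f(w;z)=\tfrac12|u(w)-z|^2. \tag{1}$$
Each client has $S$ independent samples $z=1+\xi+\mathrm i\xi'$. Here $\xi,\xi'$ are independent, with density $2\cos^2(\pi s)$ on $[-\frac12,\frac12]$ and variance $\sigma^2$. In particular $|z|^2\le5/2$. The excess population risk is
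$$\mathcal E(w)=\tfrac12|u(w)-1|^2 .$$
With $\gamma=1/16$, a gradient step of size $\eta\le1$ is
$$\zeta'=(1-\eta)\zeta+\eta e^{\mathrm i\phi}z,\qquad \phi'=\phi+\eta\gamma\operatorname{Im}(\bar z e^{-\mathrm i\phi}\zeta). \tag{2}$$
Such steps preserve the convex set $\mathcal W=\{|\zeta|\le2\}$. Initial models are arbitrary points of $\mathcal W$.

*c) Centralized FL.* In each of $T$ rounds, $n$ uniformly chosen clients take $K$ steps from the server model, and the server averages the results. A step uses the full local gradient, a fresh sample (one pass, $S\ge TK$), or a sample drawn with replacement.

*d) Decentralized FL.* Let $U_{x,t}$ denote the $K$ local steps of client $x$ in round $t$. As in [3], `D-FedAvg` computes
$$\tilde w_x^t=U_{x,t}(w_x^{t-1}),\qquad w_x^t=\sum_yA_{xy}\tilde w_y^t,$$
and outputs $w^T=\frac1m\sum_xw_x^T$. The matrix $A$ is symmetric, nonnegative and stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m>-1$.

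**Definition 1 (Effective resistance).** Let $L=I-A$ and $\mathcal Q=\{q\in\mathbb R^m:q\perp\mathbf 1,\ \sum_x|q_x|\le2\}$. For $q\in\mathcal Q$, put $R(q)=\langle q,L^+q\rangle$. We write
$$R_{xy}=R(e_x-e_y),\qquad R_x=R(e_x-\mathbf 1/m),\qquad R_{\rm av}=\frac1m\sum_xR_x=\frac1m\sum_{k\ge2}\frac1{1-\lambda_k}.$$

## IV. Test Risk and Performance Collapse

**Discussions.** Problem (1) has none of the usual causes of failure.

- On $\mathcal W$ the loss is bounded, Lipschitz and $2$-smooth, so the assumptions on the loss in [3] hold there.
- We have $|\nabla\mathcal E|^2\ge|\nabla_\zeta\mathcal E|^2=2\mathcal E$, so every stationary point of the population risk is optimal.
- The training loss depends on the data only through the means of $z$ and $|z|^2$. The expected supremum over $\mathcal W$ of the generalization gap is therefore $O((mS)^{-1/2})$.

Its one special feature is invariance under the isometries $g_s(\theta,\zeta)=(\theta+4s,e^{\mathrm is}\zeta)$. If $\theta$ is frozen at a common value, full-gradient training reaches excess risk $\sigma^2/(mS)$ on every graph.

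### A. Test Risk of CFL

**Theorem 1.** Let $\eta K\le1$. Set $\tau=1/S$ for full gradients, $\tau=1/K$ for fresh samples, and $\tau=1/S+1/K$ for sampling with replacement. There is an absolute constant $C$ such that, for all $n\le m$, `FedAvg` satisfies
$$\mathbb E\,\mathcal E(w^T)\le\frac{4\sigma^2\tau}{n}+C\eta^2(K-1)^2+Ce^{-\eta KT}.$$

### B. Test Risk of DFL

We first take $K=1$ and full gradients, which excludes both local drift and gradient noise. For $q\in\mathcal Q$ define
$$M=\eta A(I-(1-\eta)A)^{-1},\qquad G=\eta\gamma(I+\gamma M)^{-1}AL^+q,$$
$$Q_{xy}=M_{xy}(G_y-G_x),\qquad H=Q(I+\gamma M)^{-1},\qquad V(q)=\sigma^4\|H\|_F^2. \tag{3}$$
Define $V_x$ and $V_{xy}$ from $V$ as in Definition 1.

**Theorem 2.** Run `D-FedAvg` with $K=1$, full gradients and $0<\eta\le(1+\lambda_m)/10$. The predictions of the local models and of the output converge, and their limits do not depend on the initialization. Let $\mathcal E_\infty=\lim_T\mathbb E\,\mathcal E(w^T)$.

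(a) On every graph, with an absolute constant $C$,
$$\lim_T\frac1m\sum_x\mathbb E\,\mathcal E(w_x^T)\le\frac{6\sigma^2}S,\qquad \mathcal E_\infty\le\frac CS\Big(1+\min\Big\{R_{\rm av},\frac{\operatorname{tr}L}{m(1-\lambda_2)}\Big\}\Big).$$

(b) Suppose all positive off-diagonal entries of $A$ are at least $\alpha$. Then $1+V(q)\asymp1+R(q)$ on $\mathcal Q$, and
$$\boxed{\ 2\mathcal E_\infty=1-\frac2m\sum_xe^{-V_x/(2S^2)}+\frac1{m^2}\sum_{x,y}e^{-V_{xy}/(2S^2)}+O(S^{-1/4}).\ } \tag{4}$$
The implied constants depend only on $\eta$ and $\alpha$.

**Corollary 1 (Collapse criterion).** Fix $\eta$ and $\alpha$, and let $S\to\infty$ along any sequence of graphs covered by (b). Then $\mathcal E_\infty\to0$ if and only if $R_x/S^2\to0$ in probability for a uniformly chosen client $x$.

On the $d$-dimensional torus, give weight $1/(2d+1)$ to a client and to each of its neighbors. The ring is $d=1$ and the grid is $d=2$.

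**Corollary 2 (Ring and grid).** Fix $\eta\le1/25$, and let $c_1,c_2>0$ be the constants in (11). As $S\to\infty$, uniformly in $m$,
$$\text{ring:}\quad 2\mathcal E_\infty=1-2e^{-\beta/12}+\int_0^1e^{-\beta s(1-s)}ds+o(1),\qquad \beta=\frac{3c_1m}{2S^2},$$
$$\text{grid:}\quad 2\mathcal E_\infty=\big(1-m^{-5c_2/(8\pi S^2)}\big)^2+o(1).$$

**Remark 1 (Why $S^2$).** Write the sample mean of client $x$ as $z_x=1+a_x+\mathrm ib_x$. Informally, the link $xy$ favors a phase offset proportional to
$$\operatorname{Im}(\bar z_xz_y)=(b_y-b_x)+(a_xb_y-a_yb_x).$$
The first term has size $S^{-1/2}$, but it telescopes along paths. The second is a signed area of size $1/S$, and it does not telescope. It accumulates to a phase variance of order $R/S^2$.

We now allow stochastic local training. The next result applies to general losses and to heterogeneous clients.

**Assumption 1.** A one-parameter group $g_s$ of affine maps, with velocity field $X$, acts on a convex parameter set. A complex-valued linear function $\zeta$ satisfies $\zeta(g_sw)=e^{\mathrm is}\zeta(w)$. In addition:

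1. The random maps $U_{x,t}$ are independent and $C^1$, with uniformly bounded derivatives. The law of $U_{x,t}(g_sw)$ is that of $g_sU_{x,t}(w)$.
2. For each $w$ there is a real *score* $\mathsf s_{x,t}$, a function of $w$ and the randomness of $U_{x,t}$, such that for all Lipschitz $C^1$ functions $\Psi$,
$$\mathbb E\big[(X\cdot\nabla\Psi)(U_{x,t}(w))\big]=\mathbb E\big[\Psi(U_{x,t}(w))\,\mathsf s_{x,t}\big].$$
3. Along the run, $\mathbb E\,\mathsf s_{x,t}^2\le C_0$ and $\mathbb E|\zeta(\tilde w_x^t)|^4\le C_0$ for some $C_0\ge1$.

**Theorem 3.** Under Assumption 1, `D-FedAvg` on the ring satisfies, for $T\ge2$,
$$\mathbb E|\zeta(w^T)|^2\le\frac{6C_0}{\sqrt{\ln\min\{m,T\}}}.$$

**Corollary 3 (Sampling noise suffices).** On problem (1), take $K\ge4$, fresh samples and any fixed $\eta\in(0,1]$. Then Theorem 3 applies with $C_0$ depending only on $\eta$, so $\mathbb E\,\mathcal E(w^T)\to\frac12$ as $\min\{m,T\}\to\infty$. For sampling with replacement, the bound holds with an additional term $O(T^3K^2/S)$.

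**Remark 2 (Other losses).** Consider $C^2$ sample losses with bounded gradients and Hessians that are invariant under rotations $e^{s\Omega}$. One such symmetry is $(P_1,P_2)\mapsto(P_1O,P_2O)$ for a factorized layer $P_1P_2^\top$. Train on any fixed datasets, sampling with replacement, with weight decay in $(0,1/\eta]$ and isotropic Gaussian noise added at each step.

Weight decay bounds the moments. If the last step of a round is $\mu+\varsigma g$ with $g$ standard Gaussian, integration by parts gives the score $\langle\Omega\mu,g\rangle/\varsigma$. Thus Assumption 1 holds, and on long rings the output loses every component that the rotations move.

### C. Comparisons between CFL & DFL

For a large fixed $S$ and $m\to\infty$, full-gradient DFL on the ring or grid has nearly the risk of the zero predictor. CFL with even one active client per round has excess risk $O(1/S)$. The damage is done by the final parameter average: by Theorem 2(a) and convexity, averaging the local *predictions* gives $O(1/S)$ on every graph.

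The spectral gap does not determine the outcome on this problem. The 3D torus violates the $\sqrt m$ condition and does not collapse. The star and the grid have gaps of the same order and behave differently. The star, whose resistance is of order $m$, also shows that Corollary 1 needs the lower bound on the weights.

The usual consensus estimate $\eta^2/(S(1-\lambda_2)^2)$, as in [9], is small on the ring only for $m\ll S^{1/4}$ at fixed $\eta$. Corollary 2 shows that the true range is $m\ll S^2$.

## V. Relation to the Reported Experiments

We ran no experiments. In [3], with $S=100$ and $m$ increasing from 300 to 500, accuracy rises throughout on the full and exponential graphs. It peaks at $m=400$ on the grid and at $m=350$ on the ring. Table I separates these four topologies in the same way.

This agreement is only qualitative. The constants in our example put its thresholds at far larger $m$, and the ResNet experiments also involve heterogeneous data. We do not claim that symmetry is the dominant cause there.

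## VI. Conclusion

Performance collapse can occur without overfitting, heterogeneity or bad minima. One redundant rotation is enough. For full-gradient training on problem (1), its onset is determined by the ratio of effective resistance to $S^2$.

The sharp law is proved for this problem with $K=1$, and the stochastic result is proved for rings. Both use a constant step size, whereas the theorems of [3] use a decaying one. We have not determined the sharp law for many-epoch SGD on general graphs.

## VII. Proofs of Key Lemmas

Lemmas 1–5 are in the setting of Theorem 2. The gradient is affine in $z$, so client $x$ applies (2) with its sample mean $z_x=1+a_x+\mathrm ib_x$. Put $\epsilon=S^{-1/2}$. We write $D$ for the gradient in $(a,b)$ and $D_a$ for its $a$-part. A dot denotes the derivative in an arbitrary unit direction of $(a,b)$.

The matrix $M=\sum_{k\ge1}\eta(1-\eta)^{k-1}A^k$ is symmetric and stochastic, and $M\ge\eta A$ entrywise. Put
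$$\Lambda=I-M=L(\eta I+(1-\eta)L)^{-1},\qquad r=r(q)=\sqrt{1+R(q)}.$$
Then $\langle q,\Lambda^+q\rangle=\eta R(q)+(1-\eta)|q|^2\le4r^2$.

For a vector $h$ and arrays $J,J'$ indexed by pairs, define
$$\nabla h_{xy}=h_y-h_x,\quad (\operatorname{div}J)_x=\sum_yM_{xy}J_{xy},\quad \langle J,J'\rangle_M=\tfrac12\sum_{x,y}M_{xy}J_{xy}J'_{xy}.$$
Products of such arrays are entrywise. For antisymmetric $J$,
$$\langle h,\operatorname{div}J\rangle=-\langle\nabla h,J\rangle_M,\qquad \operatorname{div}\nabla h=-\Lambda h,\qquad \|\nabla\Lambda^+\operatorname{div}J\|_M\le\|J\|_M. \tag{5}$$
The inequality follows from the two identities and Cauchy–Schwarz. Also $\|\nabla Mh\|_M\le\|\nabla h\|_M$, since $M$ is a contraction commuting with $\Lambda$.

**Lemma 1 (Limit point).** The equation
$$\phi=\gamma M\Lambda^+\operatorname{div}J(\phi),\qquad J_{xy}(\phi)=\operatorname{Im}\big(\bar z_xz_ye^{\mathrm i\nabla\phi_{xy}}\big) \tag{6}$$
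has a unique solution $\phi\perp\mathbf 1$. It is smooth in $(a,b)$, odd in $b$, and satisfies $\|\nabla\dot\phi\|_M\le1$. The local and output predictions converge to
$$u_x=\sum_yM_{xy}z_ye^{\mathrm i\nabla\phi_{xy}},\qquad u_\infty=\frac1m\sum_xe^{\mathrm i\phi_x}z_x .$$

*Proof.* By (5) and $|z_xz_y|\le5/2$, the right side of (6) is a $\frac5{32}$-contraction on $\mathbf 1^\perp$ in the norm $\|\nabla\cdot\|_M$. This gives existence and uniqueness, and the implicit function theorem gives smoothness. Conjugating the data and negating $\phi$ preserves (6), so $\phi$ is odd in $b$. Differentiating (6) gives
$$\|\nabla\dot\phi\|_M\le\tfrac5{32}\|\nabla\dot\phi\|_M+2\sqrt2\,\gamma,$$
which implies the derivative bound.

At a fixed point of the algorithm, put $p_x=e^{\mathrm i\phi_x}z_x$. The equation $\zeta=A((1-\eta)\zeta+\eta p)$ gives $\zeta=Mp$. The phase equation becomes $L\phi=\eta\gamma A\operatorname{div}J(\phi)$. After we apply a common $g_s$ to make $\phi\perp\mathbf 1$, this is (6). The two prediction formulas follow from $\zeta=Mp$.

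For convergence, stack the models, in the coordinates $(\theta,\zeta)$, as $W^t$. Let
$$P(W)=\tfrac12|W|^2-\eta\sum_xf(w_x;z_x),$$
and let $Y^t$ be the gradient of $P$ at $W^t$. Then $W^{t+1}=AY^t$. Define
$$\begin{aligned}E^t&=\langle W^t,Y^t\rangle-P(W^t)-\tfrac12\langle Y^t,AY^t\rangle\\&=\tfrac12\langle Y^t,LY^t\rangle+\eta\sum_xf(w^t_x;z_x)-\tfrac12|Y^t-W^t|^2 .\end{aligned}$$
Write $\Delta$ for the increment from $t$ to $t+1$. The Hessian of $P$ has its spectrum in $[1-2\eta,1+2\eta]$, so
$$\begin{aligned}E^t-E^{t+1}&=P(W^{t+1})-P(W^t)-\langle Y^t,\Delta W\rangle+\tfrac12\langle\Delta Y,A\Delta Y\rangle\\&\ge\tfrac12\big[1-2\eta+\min\{\lambda_m,0\}(1+2\eta)^2\big]|\Delta W|^2 .\end{aligned}$$
The bracket is positive: for $\lambda_m<0$ it is at least $1+\lambda_m-8\eta$.

Since $|Y^t-W^t|$ is bounded, the second formula for $E^t$ shows that $E^t$ is bounded below and that phase differences stay bounded. Hence $\Delta W\to0$. The isometries $g_s$ commute with the iteration. The iterates normalized to $\phi\perp\mathbf 1$ are therefore bounded, and each of their limit points is a fixed point. Uniqueness gives convergence. ∎

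**Lemma 2 (Data inequalities).** Let $\Psi(a,b)$ be smooth.

1. $\operatorname{Var}\Psi\le\epsilon^2\,\mathbb E|D\Psi|^2$.
2. If $\Psi$ is real, centered and $\kappa$-Lipschitz, then $\mathbb E\Psi^4\le5\epsilon^4\kappa^4$.
3. If $|\Psi|\le1$ and $v=v(b)\in\mathbb R^m$, then $|\mathbb E\langle v,D_a\Psi\rangle|\le2\pi\epsilon^{-1}\|v\|_{L^2}$.

In particular, on every graph,
$$\|\langle q,\phi\rangle\|_{L^4}\le3\epsilon r\qquad(q\in\mathcal Q). \tag{7}$$

*Proof.* The Brascamp–Lieb inequality [23] gives $\operatorname{Var}\Psi\le c^{-1}\mathbb E|\operatorname{grad}\Psi|^2$ under a density $e^{-U}$ on a convex set when $\operatorname{Hess}U\succeq cI$. The raw samples satisfy this with $c=2\pi^2$. The squared gradient with respect to them is $\epsilon^2|D\Psi|^2$, which proves 1. Applying 1 to $\Psi$ and to $\Psi^2$ proves 2.

For 3, write $\partial/\partial a_x=\sum_j\partial/\partial\xi_{xj}$ and integrate by parts. The density vanishes at the endpoints, so the expectation equals
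$$\mathbb E\Big[\Psi\sum_{x,j}v_x\,2\pi\tan(\pi\xi_{xj})\Big].$$
The variables $2\pi\tan(\pi\xi_{xj})$ are centered with variance $4\pi^2$, and are independent of each other and of $b$. Cauchy–Schwarz proves 3.

Finally, $\langle q,\phi\rangle$ is odd in $b$, hence centered, and
$$|\langle q,\dot\phi\rangle|\le\langle q,\Lambda^+q\rangle^{1/2}\|\nabla\dot\phi\|_M\le2r.$$
Now 2 gives (7). ∎

In Lemmas 3–5 the edge weights are at least $\alpha$, and $c,C>0$ depend only on $(\eta,\alpha)$. Put $\ell_{xy}=1+\operatorname{dist}(x,y)$ and $B=\gamma M(I+\gamma M)^{-1}$. Then $\|B\|_{op}\le1/15$ and $G=B\Lambda^+q$, so $\|\nabla G\|_M\le r$.

**Lemma 3 (Graph estimates).** For every $h$, we have $\|\ell\,\nabla h\|_M\le C\|\nabla h\|_M$. For $q\in\mathcal Q$,
$$\|H\|_{op}\le C,\qquad c(R(q)-8)\le\|H\|_F^2\le Cr^2 .$$

*Proof.* The entry $(A^k)_{xy}$ vanishes beyond distance $k$, and $I-A^k\preceq kL$. Hence
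$$\|\ell\,\nabla h\|_M^2\le\sum_{k\ge1}\eta(1-\eta)^{k-1}(k+1)^2k\,\langle h,Lh\rangle\le C\|\nabla h\|_M^2,$$
where the last step uses $M\ge\eta A$. The same series gives $\sum_yM_{xy}\ell_{xy}\le C$.

The vector $LG=\eta\gamma(I+\gamma M)^{-1}Aq$ has $\ell^1$ norm at most $2\eta\gamma/(1-\gamma)\le1$. Its sum over a superlevel set of $G$ is the sum of the nonnegative terms $A_{xy}(G_x-G_y)$ over the edges leaving that set. Thus $A_{xy}|G_x-G_y|\le1$ on every edge, and $|\nabla G_{xy}|\le\ell_{xy}/\alpha$ for every pair. The absolute row and column sums of $Q$ are therefore at most $C$, which bounds $\|H\|_{op}$.

Finally, $\|H\|_F\asymp\|Q\|_F$ and $\|Q\|_F^2\le2\|\nabla G\|_M^2$. Since $M_{xy}^2\ge\eta^2\alpha A_{xy}$ for $x\ne y$,
$$\|Q\|_F^2\ge c\langle G,LG\rangle\ge c\langle q,A^2L^+q\rangle=c\big(R(q)-\langle q,(I+A)q\rangle\big)\ge c(R(q)-8).\qquad∎$$

**Lemma 4 (Second-order expansion).** For $q\in\mathcal Q$,
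$$\langle q,\phi\rangle=-\langle a,Hb\rangle+Z,\qquad \|Z\|_{L^2}\le C(\epsilon+\epsilon^3r),\qquad\|D_aZ\|_{L^2}\le C(\epsilon+\epsilon^2r).$$

*Proof.* Define the arrays
$$\rho_{xy}=|z_x-1|+|z_y-1|+|\nabla\phi_{xy}|,\qquad \delta_{xy}=|\dot z_x|+|\dot z_y|+|\nabla\dot\phi_{xy}|,\qquad s_{xy}=a_x+a_y .$$
Lemma 1 gives $\|\delta\|_M\le3$. Since $R_{xy}\le\operatorname{dist}(x,y)/\alpha$, Lemma 2 gives $\mathbb E\rho_{xy}^4\le C\epsilon^4\ell_{xy}^2$.

As a function of $(a_x,b_x,a_y,b_y,\nabla\phi_{xy})$, the entry $J_{xy}$ has bounded second and third derivatives. Taylor expansion at zero gives
$$J=\nabla\phi+\nabla b+N,\qquad N_{xy}=a_xb_y-a_yb_x+s_{xy}\nabla\phi_{xy}+N^{(3)}_{xy},$$
with $|\dot N|\le C\rho\delta$ and $|\dot N^{(3)}|\le C\rho^2\delta$ entrywise. Substituting into (6), we obtain
$$\phi=-Bb+\psi+\text{a constant vector},\qquad\psi=B\Lambda^+\operatorname{div}N. \tag{8}$$

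*Step 1: a bound on $\psi$.* By (5), $\langle q,\psi\rangle=-\langle\nabla G,N\rangle_M$. This variable is odd in $b$, and its data gradient has norm at most $C\|\rho\nabla G\|_M$. Lemmas 2 and 3 give $\mathbb E\langle q,\psi\rangle^2\le C\epsilon^4r^2$. This holds for all $q\in\mathcal Q$, so
$$\mathbb E(\nabla\psi_{xy})^2\le C\epsilon^4\ell_{xy}. \tag{9}$$

*Step 2: the quadratic term.* Insert (8) into the term $s\nabla\phi$ of $N$. Use $Q^\top=-Q$, $Q\mathbf 1=-Bq$ and $I-B=(I+\gamma M)^{-1}$. This gives the stated expansion with
$$Z=-\langle Bq,b\rangle+Z_0-Z_1-Z_2,$$
$$Z_0=\sum_xa_x(Bq)_x(Bb)_x,\qquad Z_1=\langle\nabla G,N^{(3)}\rangle_M,\qquad Z_2=\langle s\nabla G,\nabla\psi\rangle_M .$$

*Step 3: the remainders.* The term $\langle Bq,b\rangle$ has bounded gradient and does not depend on $a$. Direct differentiation gives $\mathbb E|DZ_0|^2\le C\epsilon^2$. Lemma 3 gives
$$\mathbb E|DZ_1|^2\le C\,\mathbb E\|\rho^2\nabla G\|_M^2\le C\epsilon^4r^2.$$

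For $Z_2$, put $G'=B\Lambda^+\operatorname{div}(s\nabla G)$. Two applications of (5) give
$$\dot Z_2=\langle\dot s,\nabla G\,\nabla\psi\rangle_M+\langle\nabla G',\dot N\rangle_M,$$
and hence
$$|DZ_2|\le C\|\nabla G\,\nabla\psi\|_M+C\|\rho\nabla G'\|_M .$$
The first term has mean square at most $C\epsilon^4r^2$, by (9) and Lemma 3.

Each $\nabla G'_{xy}$ is a linear form in $a$ with deterministic coefficients. By Lemma 2, its $L^4$ norm is at most $C$ times its $L^2$ norm. Cauchy–Schwarz, Lemma 3 and (5) therefore give
$$\mathbb E\|\rho\nabla G'\|_M^2\le C\epsilon^2\,\mathbb E\|\ell\,\nabla G'\|_M^2\le C\epsilon^2\,\mathbb E\|s\nabla G\|_M^2\le C\epsilon^4r^2 .$$

This proves the bound on $D_aZ$, and also $\|DZ\|_{L^2}\le C(1+\epsilon^2r)$. Since $Z$ is odd in $b$, Lemma 2 gives the bound on $Z$. ∎

The remainder $Z$ need not be small when $r$ is very large. In that range we use integration by parts, which makes the next estimate uniform in the graph.

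**Lemma 5 (Gaussian phases).** For $q\in\mathcal Q$,
$$\big|\mathbb Ee^{\mathrm i\langle q,\phi\rangle}-e^{-\epsilon^4V(q)/2}\big|\le C\sqrt\epsilon .$$

*Proof.* We may assume that $\epsilon$ is small. Put $v=Hb$ and $\nu=\mathbb E|v|^2=\sigma^2\epsilon^2\|H\|_F^2$. Lemmas 2 and 3 give
$$\operatorname{Var}|v|^2\le4\epsilon^2\,\mathbb E|H^\top Hb|^2\le C\epsilon^4r^2,\qquad\sum_x\mathbb Ev_x^4\le C\epsilon^4r^2. \tag{10}$$

*Case $r\le\epsilon^{-5/2}$.* Dropping $Z$ changes the expectation by at most $C\sqrt\epsilon$. Each $a_x$ is symmetric, so
$$|\mathbb Ee^{\mathrm ita_x}-e^{-\sigma^2\epsilon^2t^2/2}|\le C\epsilon^4t^4.$$
Condition on $b$, multiply over $x$, and use (10). We obtain
$$\mathbb Ee^{-\mathrm i\langle a,v\rangle}=\mathbb Ee^{-\sigma^2\epsilon^2|v|^2/2}+O(\epsilon^8r^2)=e^{-\sigma^2\epsilon^2\nu/2}+O(\epsilon^4r+\epsilon^8r^2).$$
Since $\sigma^2\epsilon^2\nu=\epsilon^4V(q)$, the claim follows.

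*Case $r>\epsilon^{-5/2}$.* Lemma 3 gives $\nu\ge c\epsilon^2r^2$ and $e^{-\epsilon^4V(q)/2}\le e^{-c/\epsilon}$. For $\Psi=e^{\mathrm i\langle q,\phi\rangle}$, Lemma 4 gives
$$\langle v,D_a\Psi\rangle=\mathrm i\Psi\big(-|v|^2+\langle v,D_aZ\rangle\big).$$
By part 3 of Lemma 2,
$$\nu|\mathbb E\Psi|\le\mathbb E\big||v|^2-\nu\big|+\sqrt\nu\,\|D_aZ\|_{L^2}+2\pi\sqrt\nu/\epsilon .$$
Therefore $|\mathbb E\Psi|\le C\big(r^{-1}+\epsilon+(\epsilon^2r)^{-1}\big)\le C\sqrt\epsilon$. ∎

**Lemma 6 (Sampling noise moves along the orbit).** On problem (1), $K\ge4$ steps with fresh samples satisfy Assumption 1, with $C_0$ depending only on $\eta$.

*Proof.* Everything except the score follows from (2) and $|\zeta|\le2$. Condition on the state $(\phi_0,\zeta_0)$ before the last four steps. By (2),
$$\phi_{k+1}=\phi_k+\gamma\operatorname{Im}(\bar\zeta_{k+1}\zeta_k),$$
so the path $(\zeta_1,\dots,\zeta_4)\in\mathbb C^4$ determines the endpoint. If $p_0$ is the density of one sample, the path has density
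$$\Pi=\prod_{k=0}^3\eta^{-2}p_0\Big(e^{-\mathrm i\phi_k}\,\frac{\zeta_{k+1}-(1-\eta)\zeta_k}{\eta}\Big).$$
It is supported where all $|\zeta_k|\le2$. Since $\sqrt{p_0}$ is Lipschitz, $\sqrt\Pi$ is bounded and Lipschitz, uniformly in the starting state.

The gradient of $\phi_4$ in $(\zeta_1,\zeta_2,\zeta_3)$ is
$$\chi=\mathrm i\gamma(\zeta_2-\zeta_0,\ \zeta_3-\zeta_1,\ \zeta_4-\zeta_2).$$
On path space, define the vector field
$$Y=\Big(\big(1+\gamma\operatorname{Re}(\bar\zeta_4\zeta_3)\big)\frac{\chi}{|\chi|^2},\ \mathrm i\zeta_4\Big).$$
Along $Y$, the endpoint $(\phi_4,\zeta_4)$ has velocity $(1,\mathrm i\zeta_4)$, which is $X$. On the support, $|Y|\le C/|\chi|$, and the Euclidean divergence satisfies $|\nabla\cdot Y|\le C/|\chi|^2$.

Integrate by parts outside $\{|\chi|\le t\}$. The map $\chi$ is affine and onto $\mathbb R^6$, so the boundary term is $O(t^4)$. Letting $t\to0$ gives the score
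$$\mathsf s=-\nabla\cdot Y-2Y\cdot\nabla\sqrt\Pi/\sqrt\Pi .$$
Its second moment is at most $C\int_{\operatorname{supp}\Pi}(|\chi|^{-4}+|\chi|^{-2})$. This is uniformly bounded because $|\chi|^{-4}$ is locally integrable in six dimensions. ∎

## Appendix: Proofs of Theorems

### A. Centralized FL (Theorem 1)

Put $h=\eta K$, and let $\hat z$ be the mean of the targets used in a round. Then $\mathbb E|\hat z-1|^2\le2\sigma^2\tau/n$. Gradients are bounded, Lipschitz in $w$ and affine in $z$. The round therefore equals one step (2), with size $h$ and target $\hat z$, up to an error $O(\eta^2K(K-1))$.

That step sends the prediction $u$ to
$$e^{-\mathrm ih\gamma\operatorname{Im}(\bar{\hat z}u)}\big((1-h)u+h\hat z\big).$$
We have $|\operatorname{Im}(\bar{\hat z}u)|\le2|u-\hat z|$, and $u(\cdot)$ is Lipschitz on $\mathcal W$. The next prediction thus satisfies
$$|u'-1|\le(1-\tfrac78h)|u-1|+\tfrac98h|\hat z-1|+Ch\eta(K-1).$$
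Taking $L^2$ norms and iterating gives
$$\|u(w^T)-1\|_{L^2}\le\tfrac97\sqrt{2\sigma^2\tau/n}+C\eta(K-1)+3e^{-7hT/8}.$$
Squaring proves the theorem. ∎

### B. Decentralized FL (Theorem 2 and Corollary 1)

*Part (a).* We have $\phi=0$ when $z=\mathbf 1$, so Lemma 1 gives $\|\nabla\phi\|_M\le|z-\mathbf 1|$. Also
$$|u_x-1|\le\sum_yM_{xy}\big(|z_y-1|+|\nabla\phi_{xy}|\big).$$
Jensen's inequality gives $\sum_x|u_x-1|^2\le6|z-\mathbf 1|^2$, which proves the local bound.

For the output, $|u_\infty-1|^2\le\frac2m(|z-\mathbf 1|^2+|\phi|^2)$. By (7), $\mathbb E\phi_x^2\le9\epsilon^2(1+R_x)$. This gives the bound with $R_{\rm av}$.

The contraction in Lemma 1 also gives $\|\nabla\phi\|_M\le\|J(0)\|_M$. Since $J(0)$ vanishes on the diagonal, $\mathbb E\|J(0)\|_M^2\le C\epsilon^2\operatorname{tr}\Lambda$. An eigenvalue $t$ of $L$ corresponds to the eigenvalue $t/(\eta+(1-\eta)t)$ of $\Lambda$. This function is increasing, and its ratio to $t$ is decreasing. Hence $\mathbb E|\phi|^2\le C\epsilon^2\operatorname{tr}L/(1-\lambda_2)$, which gives the other bound.

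*Part (b).* Lemma 3 gives $1+V\asymp1+R$. In $L^2$, we have $u_\infty=\frac1m\sum_xe^{\mathrm i\phi_x}+O(\epsilon)$. Expand $\mathbb E|u_\infty-1|^2$ and apply Lemma 5 with $q=e_x-\mathbf 1/m$ and $q=e_x-e_y$. This gives (4).

*Corollary 1.* Sufficiency follows from (4) and $R_{xy}\le2R_x+2R_y$. Conversely, $2\mathcal E_\infty\ge|1-\mathbb Eu_\infty|^2$, and
$$\mathbb Eu_\infty=\frac1m\sum_xe^{-V_x/(2S^2)}+o(1).$$
So $\mathcal E_\infty\to0$ forces $V_x/S^2\to0$, and hence $R_x/S^2\to0$, in probability. ∎

### C. Topologies (Corollary 2 and Table I)

On a torus, let $\hat M$ and $\hat L$ be the Fourier symbols, and use the unitary transform for vectors. Since $Q$ is the commutator of $M$ with $\operatorname{diag}G$,
$$V(q)=\sigma^4\sum_{k\ne0}|\hat G(k)|^2\,\frac1m\sum_l\Big(\frac{\hat M(l+k)-\hat M(l)}{1+\gamma\hat M(l)}\Big)^2=\sum_{k\ne0}\omega_m(k)\frac{|\hat q(k)|^2}{\hat L(k)},$$
where (3) determines the multiplier $\omega_m$. The symbol $\hat M$ is smooth and nonconstant, and $\hat L(k)\sim|k|^2/(2d+1)$. Thus $\omega_m$ is bounded. As $m\to\infty$ and $k\to0$, it tends, by coordinate symmetry, to
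$$c_d=(2d+1)\Big(\frac{\sigma^2\eta\gamma}{1+\gamma}\Big)^2\int_{[-\pi,\pi]^d}\Big(\frac{\partial_1\hat M(l)}{1+\gamma\hat M(l)}\Big)^2\frac{dl}{(2\pi)^d}>0. \tag{11}$$
Frequencies bounded away from zero contribute $O(1)$. For every $\delta>0$ we therefore have $|V-c_dR|\le\delta R+C_\delta$. Replacing $V$ by $c_dR$ in (4) costs $o(1)$ as $S\to\infty$, uniformly in $m$.

- **Ring.** We have $R_{xy}=3ms(1-s)$ with $s=|x-y|/m$, and $R_x=(m^2-1)/(4m)$. Substitution gives the formula, with a Riemann-sum error $O(\beta/m)=O(S^{-2})$.
- **Grid.** The Fourier sum gives $R_x=\frac5{4\pi}\ln m+O(1)$. Also $R_{xy}=2R_x-2L^+_{xy}$, and the mean square of $L^+_{xy}$ is $m^{-2}\operatorname{tr}\big((L^+)^2\big)=O(1)$. Substitution gives the formula.
- **Full graph and 3D torus.** For the full graph $R_{\rm av}\le1$. For the torus $R_{\rm av}=\frac1m\sum_{k\ne0}\hat L(k)^{-1}=O(1)$.
- **Star.** With edge weights $1/m$, we have $\operatorname{tr}L\le2$ and $1-\lambda_2=1/m$.
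- **Exponential graph.** Take $m=2^k$, with weight $1/(2k+1)$ on each shift $0,\pm2^0,\dots,\pm2^{k-1}$. At frequency $j$, the eigenvalue of $L$ is at least $2N_j/(2k+1)$, where $N_j$ counts the changes between consecutive binary digits of $j/m$ after the point. For uniform $j$, $N_j$ is binomial with parameters $(k,\frac12)$, and it vanishes only at $j=0$. Thus $R_{\rm av}\le(2k+1)\,\mathbb E(N_j+1)^{-1}\le4$.

In the last three items, Theorem 2(a) gives $\mathcal E_\infty=O(1/S)$. ∎

### D. Stochastic Local Training (Theorem 3 and Corollary 3)

Put $k_0=\min\{T,\lfloor\sqrt m\rfloor\}$ and $\zeta_x=\zeta(\tilde w_x^T)$. Fix $x,y$ at distance at least $2k_0$. For $0\le k<k_0$, let $t=T-k$ and let $\mathcal B_k$ be the $2k+1$ clients within distance $k$ of $x$. Let $\mathcal F_t$ be the history through round $t$.

We can write $\mathbb E[\zeta_x\mid\mathcal F_t]=\Psi\big((\tilde w^t_{x'})_{x'\in\mathcal B_k}\big)$, where $\Psi$ is $C^1$ and Lipschitz. Applying $g_s$ to all its arguments multiplies $\Psi$ by $e^{\mathrm is}$. Differentiate at $s=0$ and apply the score identity to each argument. These arguments are independent given $\mathcal F_{t-1}$, so
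$$\mathrm i\,\mathbb E[\zeta_x\mid\mathcal F_{t-1}]=\mathbb E[\zeta_x\Sigma_k\mid\mathcal F_{t-1}],\qquad\Sigma_k=\sum_{x'\in\mathcal B_k}\mathsf s_{x',t}.$$
Given $\mathcal F_{t-1}$, the variable $\zeta_y$ is independent of $(\zeta_x,\Sigma_k)$, because they use the randomness of disjoint sets of clients. Hence
$$\mathrm i\,\mathbb E[\zeta_x\bar\zeta_y]=\mathbb E[\zeta_x\bar\zeta_y\Sigma_k]. \tag{12}$$

Testing the score identity on a constant shows that the scores are conditionally centered. They are therefore orthogonal across clients and rounds, and $\mathbb E\Sigma_k^2\le(2k+1)C_0$. Put
$$h=\sum_{k<k_0}\frac1{2k+1}\ge\tfrac14\ln\min\{m,T\}.$$
Divide (12) by $2k+1$, sum over $k$, and apply Cauchy–Schwarz. This gives $h\,|\mathbb E\zeta_x\bar\zeta_y|\le C_0\sqrt h$.

The remaining pairs form a fraction at most $4/\sqrt m$, and each contributes at most $C_0$. Averaging over all pairs proves Theorem 3.

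For Corollary 3, apply Lemma 6 and use $|u(w)|=|\zeta|$. Under sampling with replacement, $\zeta_x\bar\zeta_y$ is bounded and depends on at most $4T$ clients. Each of them repeats an index with probability at most $(TK)^2/S$. Conditional on no repeats, their samples are fresh. This gives the additional term. ∎
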